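# A short proof of strong convergence of the intermixed iteration for constrained convex minimization and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Saechou and Kangtunyakarn for the intermixed iteration. The theorem concerns two solvable constrained convex minimization problems in a Hilbert space, with $\frac1{L_i}$-inverse strongly monotone gradients and step sizes tending to $\frac2{L_i}$. Instead of proving asymptotic regularity, we bound the squared error by an affine function of a running mean and show that the weak cluster points of this mean are solutions. The remaining parameters $\alpha_n,\mu_n\in[0,1]$ need only satisfy $\alpha_n\to0$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum\alpha_n\mu_n=\infty$, which is less than the original theorem assumes. We then treat consistent split feasibility problems and show by an example that the variation condition on $\{\alpha_n\}$ cannot be omitted.

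**MSC:** 47H09; 47J25; 46N10

**Keywords:** Intermixed iteration; Constrained convex minimization; Split feasibility problem; Weighted means

## 1 Introduction

In what follows, $H$ denotes a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\operatorname{Fix}(T)$ for the set of fixed points of a mapping $T$. If

$$\|Tx-Ty\|\le a\|x-y\|$$

throughout the domain of $T$, we call $T$ *nonexpansive* when $a=1$ and an *$a$-contraction* when $a<1$.

For a differentiable convex function $\varphi:C\to\mathbb R$, let $U_\varphi$ be the solution set of the problem

$$\text{minimize }\{\varphi(x):x\in C\}.$$

The gradient-projection algorithm iterates $P_C(I-\lambda\nabla\varphi)$. In infinite dimensions it may converge only weakly [1]. A standard remedy is to add a vanishing multiple of a fixed vector, as in Halpern [2] and Wittmann [3], or of a contraction, as in Moudafi [4].

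In 2011, Ceng et al. [5] based a strongly convergent method on the decomposition

$$P_C(I-\lambda\nabla\varphi)=sI+(1-s)T^\varphi_\lambda,\qquad s=\frac{2-\lambda L}{4},\tag{1}$$

where $L$ is a Lipschitz constant of $\nabla\varphi$. We take (1) as the definition of $T_\lambda^\varphi:C\to H$ for $0<\lambda\le\frac2L$.

In 2015, Yao et al. [6] proposed the intermixed algorithm for two strict pseudocontractions. It generates two sequences, each of which supplies the contraction term of the other.

In 2019, Saechou and Kangtunyakarn [7] combined these constructions for two objective functions $\tilde f_1,\tilde f_2$ and two contractions $f,g$.

**Algorithm 1** Choose $x_1,y_1\in C$, write $T_n^i=T^{\tilde f_i}_{\lambda_n^i}$, and compute

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(y_n)+(1-\alpha_n)T_n^1x_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng(x_n)+(1-\alpha_n)T_n^2y_n\big),\end{cases}\tag{2}$$

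where $\alpha_n,\mu_n\in[0,1]$.

For solvable problems with $\frac1{L_i}$-inverse strongly monotone gradients, their main result [7, Theorem 1] asserts strong convergence when $\lambda_n^i\in(0,\frac2{L_i})$, $\lambda_n^i\to\frac2{L_i}$, and

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad 0<\bar\theta\le\mu_n\le\theta,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty,\quad\sum|\mu_{n+1}-\mu_n|<\infty.\tag{3}$$

Their proof, the only one known to us, estimates consecutive differences, shows that a chain of residuals tends to zero, and applies Opial's condition. As printed, it also uses three restrictions that the statement does not contain. Formula (16) of [7] needs control of $|\lambda_{n+1}^i-\lambda_n^i|$, such as summability. Formula (17) needs $\mu_n$ to stay away from $1$. The conclusion drawn from (35) needs both contraction constants to be less than $\frac12$.

The usual general methods also pass through *asymptotic regularity*, that is, they show that a fixed point residual vanishes along the sequence or a suitable subsequence. One method estimates consecutive differences [3, 8, 9], and for varying mappings it needs control of their variation [8]. Another, due to Maingé [10], uses the decrease provided by uniformly averaged mappings, which is lost when $\mu_n\to1$ and $\lambda_n^i\to\frac2{L_i}$.

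Our aim is to prove the whole theorem without this step. We introduce one running mean and apply one elementary lemma on real sequences twice. The first application bounds the squared error in terms of the mean, and the second locates the weak cluster points of the mean. None of the three restrictions is needed, and the conditions on $\{\mu_n\}$ in (3) reduce to $\sum\alpha_n\mu_n=\infty$.

Several ingredients are borrowed. Saejung [11] used a product space to study an intermixed method for mixed variational inequalities. Our argument that a weak cluster point of means is a fixed point adapts the one behind the nonlinear ergodic theorems of Baillon [12] and Brézis and Browder [13]. Shioji and Takahashi [14] applied Banach limits to Halpern's iteration, in combination with asymptotic regularity. What we add is a mean whose weights are those of the error recursion itself, which makes asymptotic regularity unnecessary.

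## 2 Preliminaries

We use Banach's contraction principle and the following textbook facts [15]. For $x\in H$ and $u\in C$,

$$u=P_Cx\iff\langle x-u,y-u\rangle\le0\quad\forall y\in C.\tag{4}$$

The mappings $P_C$ and $2P_C-I$ are nonexpansive. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The symbol $o(1)$ stands for a real sequence tending to zero.

**Definition 1** For $L>0$, a mapping $A:C\to H$ is *$\frac1L$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\tfrac1L\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Both lemmas below are essentially known, and we prove them for completeness. The first is a form of Xu's lemma [16] (see also [8]) in which the terms may have either sign.

**Lemma 1** *Let $\gamma_n\in[0,1]$ and $\delta_n\ge0$, with $\sum\gamma_n=\infty$ and $\sum\delta_n<\infty$. If real numbers $b_n$ satisfy*

$$b_{n+1}\le(1-\gamma_n)b_n+\gamma_n\eta_n+\delta_n$$

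*with $\eta_n\to0$, then $\limsup_{n\to\infty}b_n\le0$.*

*Proof* Fix $\varepsilon>0$, and put $r_n=\sum_{k\ge n}\delta_k$ and $u_n=b_n+r_n-\varepsilon$. For all large $n$,

$$u_{n+1}\le(1-\gamma_n)u_n+\gamma_n(\eta_n+r_n-\varepsilon)\le(1-\gamma_n)u_n.$$

Since $\prod_{k\ge N}(1-\gamma_k)=0$ for every $N$, we get $\limsup u_n\le0$. Hence $\limsup b_n\le\varepsilon$. □

The second lemma describes the mappings in (1); compare [1, 5].

**Lemma 2** *Suppose that $\varphi:C\to\mathbb R$ is convex and differentiable and that $\nabla\varphi$ is $\frac1L$-inverse strongly monotone. Then:*

(a) *for $0<\lambda\le\frac2L$, the mapping $T_\lambda^\varphi$ is nonexpansive and $\operatorname{Fix}(T_\lambda^\varphi)=U_\varphi$, a closed convex set;*

(b) *$T^\varphi_{2/L}$ maps $C$ into $C$, and $T_\lambda^\varphi\to T^\varphi_{2/L}$ uniformly on bounded subsets of $C$ as $\lambda\to\frac2L$.*

*Proof* Expanding the square and using Definition 1 shows that $R=I-\frac2L\nabla\varphi$ is nonexpansive. Since $0\le s<\frac12$, so is $G=I-\lambda\nabla\varphi=2sI+(1-2s)R$. With $N=2P_C-I$ we have $P_CG=\frac12G+\frac12NG$, so (1) becomes

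$$(1-s)T_\lambda^\varphi=\big(\tfrac12-s\big)R+\tfrac12NG.\tag{5}$$

Thus $T_\lambda^\varphi$ is a convex combination of nonexpansive mappings.

By (1) and (4), a point $x\in C$ is fixed by $T_\lambda^\varphi$ exactly when $\langle\nabla\varphi(x),y-x\rangle\ge0$ for all $y\in C$. This holds at a minimizer, by differentiation along $[x,y]$, and it implies minimality because $\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle$. The set $U_\varphi$ is closed since $T_\lambda^\varphi$ is continuous, and convex since $\varphi$ is convex.

For (b), note that $T^\varphi_{2/L}=P_CR$. As $s\to0$, the difference $G-R=2s(I-R)$ tends to zero uniformly on bounded sets. By (5), $T_\lambda^\varphi$ therefore tends to $\frac12R+\frac12NR=P_CR$ uniformly on bounded sets. □

## 3 Main results

The conditions (3) imply (i) and (ii) below, because $\alpha_n\mu_n\ge\bar\theta\alpha_n$. The following theorem therefore contains [7, Theorem 1].

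**Theorem 1** *For $i=1,2$, suppose that $\tilde f_i:C\to\mathbb R$ is convex and differentiable, that $\nabla\tilde f_i$ is $\frac1{L_i}$-inverse strongly monotone with $L_i>0$, and that $U_{\tilde f_i}\ne\emptyset$. Let $f,g:H\to H$ be contractions with constants $a_f,a_g\in(0,1)$. Let $\alpha_n,\mu_n\in[0,1]$ and $\lambda_n^i\in(0,\frac2{L_i}]$ satisfy*

(i) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n\mu_n=\infty$;*

(ii) *$\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty$;*

(iii) *$\lambda_n^i\to\frac2{L_i}$ for $i=1,2$.*

*Then, for any $x_1,y_1\in C$, the sequences in (2) satisfy $x_n\to x^*$ and $y_n\to y^*$ in norm, where $(x^*,y^*)$ is the unique pair with*

$$x^*=P_{U_{\tilde f_1}}f(y^*),\qquad y^*=P_{U_{\tilde f_2}}g(x^*).$$

*Proof* We work in the Hilbert space $H\times H$. Put $K=C\times C$, $\Omega=U_{\tilde f_1}\times U_{\tilde f_2}$, $z_n=(x_n,y_n)\in K$, and

$$\Phi(x,y)=(f(y),g(x)),\quad T_n(x,y)=(T_n^1x,T_n^2y),\quad T(x,y)=\big(T^{\tilde f_1}_{2/L_1}x,\,T^{\tilde f_2}_{2/L_2}y\big).$$

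By Lemma 2, the mappings $T_n$ and $T$ are nonexpansive with fixed point set $\Omega$, $T(K)\subseteq K$, and $T_n\to T$ uniformly on bounded subsets of $K$. The mapping $\Phi$ is an $a$-contraction, where $a=\max\{a_f,a_g\}$. Hence $P_\Omega\Phi$ has a unique fixed point $p$. Projections onto product sets act coordinatewise, so $p=(x^*,y^*)$. Set

$$v=\Phi p-p,\qquad c=1-a,\qquad\gamma_n=c\alpha_n\mu_n,\qquad W_n=\alpha_n\Phi z_n+(1-\alpha_n)T_nz_n.$$

Then $\sum\gamma_n=\infty$, and (2) reads $z_{n+1}=(1-\mu_n)z_n+\mu_nP_KW_n$. By convexity and the nonexpansiveness of $P_K$,

$$\|z_{n+1}-w\|^k\le(1-\mu_n)\|z_n-w\|^k+\mu_n\|W_n-w\|^k,\quad w\in K,\ k=1,2.\tag{6}$$

*First, we bound the iterates.* Since $W_n-p-\alpha_nv=\alpha_n(\Phi z_n-\Phi p)+(1-\alpha_n)(T_nz_n-p)$, we have

$$\|W_n-p-\alpha_nv\|\le(1-c\alpha_n)\|z_n-p\|.\tag{7}$$

With (6) for $k=1$, this gives $\|z_{n+1}-p\|\le(1-\gamma_n)\|z_n-p\|+\gamma_n\|v\|/c$. So $\{z_n\}$ is bounded, and hence so are $\{\Phi z_n\}$, $\{T_nz_n\}$ and $\{Tz_n\}$. It follows that

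$$W_n-Tz_n=\alpha_n(\Phi z_n-T_nz_n)+(T_nz_n-Tz_n)\to0.\tag{8}$$

*Next, we compare the error with a running mean.* Define a bounded sequence in $K$ by

$$m_1=z_1,\qquad m_{n+1}=(1-\gamma_n)m_n+\gamma_nTz_n,$$

and let $\ell(u)=\frac2c\langle v,u-p\rangle$. Squaring (7) gives $\|W_n-p\|^2\le(1-c\alpha_n)\|z_n-p\|^2+c\alpha_n\ell(W_n)$. By (6) and (8),

$$\|z_{n+1}-p\|^2\le(1-\gamma_n)\|z_n-p\|^2+\gamma_n\ell(Tz_n)+\gamma_no(1).$$

As $\ell$ is affine, $\ell(m_{n+1})=(1-\gamma_n)\ell(m_n)+\gamma_n\ell(Tz_n)$. Subtracting this identity and applying Lemma 1, we obtain

$$\limsup_{n\to\infty}\big(\|z_n-p\|^2-\ell(m_n)\big)\le0.\tag{9}$$

*Next, we show that every weak cluster point $w$ of $\{m_n\}$ lies in $\Omega$.* We have $w\in K$. Put

$$e_n=\|z_n-w\|^2,\qquad h(u)=\|u-Tw\|^2-\|u-w\|^2.$$

The sequence $\{e_n\}$ is bounded. The function $h$ is continuous and affine, because the terms $\|u\|^2$ cancel. The nonexpansiveness of $T$ and (8) give $h(Tz_n)\le e_n-\|W_n-w\|^2+o(1)$. Hence, by (6),

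$$\mu_nh(Tz_n)\le e_n-e_{n+1}+\mu_no(1).$$

For $b_n=h(m_n)+c\alpha_ne_n$, this yields

$$\begin{aligned}b_{n+1}&=(1-\gamma_n)h(m_n)+c\alpha_n\mu_nh(Tz_n)+c\alpha_{n+1}e_{n+1}\\&\le(1-\gamma_n)h(m_n)+c\alpha_ne_n+\gamma_no(1)+c(\alpha_{n+1}-\alpha_n)e_{n+1}\\&\le(1-\gamma_n)b_n+\gamma_n\big(c\alpha_ne_n+o(1)\big)+c|\alpha_{n+1}-\alpha_n|e_{n+1}.\end{aligned}$$

By (i) and (ii), Lemma 1 applies, so $\limsup h(m_n)\le\limsup b_n\le0$. Since $h$ is weakly continuous, $\|w-Tw\|^2=h(w)\le0$. Thus $w\in\Omega$.

*Finally, we prove convergence.* Choose a weakly convergent subsequence of $\{m_n\}$ along which $\ell(m_n)$ tends to its upper limit. Its weak limit $w$ lies in $\Omega$. As $p=P_\Omega\Phi p$, (4) gives

$$\limsup_{n\to\infty}\ell(m_n)=\tfrac2c\langle\Phi p-p,w-p\rangle\le0.$$

By (9), $z_n\to p$. □

**Corollary 1** *Suppose that $\tilde f:C\to\mathbb R$ is convex and differentiable, with $\frac1L$-inverse strongly monotone gradient and $U_{\tilde f}\neq\emptyset$, and that $f:H\to H$ is a contraction. Let $\alpha_n,\mu_n\in[0,1]$ satisfy* (i) *and* (ii)*, and let $\lambda_n\in(0,\frac2L]$ tend to $\frac2L$. Then, for any $x_1\in C$, the sequence*

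$$x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(x_n)+(1-\alpha_n)T^{\tilde f}_{\lambda_n}x_n\big)$$

*converges in norm to the unique $x^*$ with $x^*=P_{U_{\tilde f}}f(x^*)$.*

*Proof* Use the same data and the same starting point in both lines of (2). Then $x_n=y_n$ for all $n$, and Theorem 1 applies. □

## 4 Application

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and a bounded linear operator $A:H_1\to H_2$. The *split feasibility problem* of Censor and Elfving [17] asks for a point $x\in C$ with $Ax\in Q$. Theorem 1 gives the following form of [7, Theorem 2].

**Theorem 2** *For $i=1,2$, let $A_i:H_1\to H_2$ be a nonzero bounded linear operator, put $L_i=\|A_i\|^2$, and suppose that $\Gamma_i=\{x\in C:A_ix\in Q\}$ is nonempty. Let $f,g:H_1\to H_1$ be contractions, and let $\alpha_n,\mu_n,\lambda_n^i$ be as in Theorem 1. Define $T_n^i$ by*

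$$P_C\big(I-\lambda_n^iA_i^*(I-P_Q)A_i\big)=s_n^iI+(1-s_n^i)T_n^i,\qquad s_n^i=\frac{2-\lambda_n^iL_i}{4}.$$

*Then the sequences in (2) converge in norm to the unique pair with $x^*=P_{\Gamma_1}f(y^*)$ and $y^*=P_{\Gamma_2}g(x^*)$.*

*Proof* Half the squared distance to $Q$ is convex and differentiable, and its gradient $I-P_Q$ is $1$-inverse strongly monotone [15]. Hence $\tilde f_i(x)=\frac12\|(I-P_Q)A_ix\|^2$ is convex, with gradient $A_i^*(I-P_Q)A_i$. On $C$ it is nonnegative and vanishes exactly on $\Gamma_i$, so $U_{\tilde f_i}=\Gamma_i$. For $d=(I-P_Q)A_ix-(I-P_Q)A_iy$,

$$\langle A_i^*d,x-y\rangle=\langle d,A_ix-A_iy\rangle\ge\|d\|^2\ge\tfrac1{L_i}\|A_i^*d\|^2.$$

So $\nabla\tilde f_i$ is $\frac1{L_i}$-inverse strongly monotone, and Theorem 1 applies. □

## 5 Numerical examples

The iterates in both examples are computed exactly.

**Example 1** Take $H=C=\mathbb R$, $\tilde f_i(x)=\frac12x^2$, $L_i=1$ and $f=g\equiv1$, so that $x^*=y^*=0$. Let $\mu_n=1$, $\lambda_n^i=2-\frac4{2n+3}$ and $x_1=y_1=\frac12$. Then $T_n^ix=-\frac n{n+1}x$, $x_n=y_n$, and

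$$x_{n+1}=\alpha_n-(1-\alpha_n)\frac n{n+1}x_n.$$

The choice $\alpha_n=\frac2{n+3}$ satisfies the hypotheses of Theorem 1. By induction, $x_n=\frac1{n+1}$ for odd $n$ and $x_n=\frac{n+1}{n(n+2)}$ for even $n$. Thus $x_n\to0$.

**Example 2** We adapt the familiar counterexample for Halpern's iteration with $T=-I$; compare [18]. Keep the data of Example 1, but set $\alpha_n=0$ for odd $n$. All hypotheses of Theorem 1 hold except (ii). By induction, $x_n=\frac12$ for odd $n$ and $x_n=-\frac{n-1}{2n}$ for even $n$. Thus $\{x_n\}$ diverges.

**Table 1** Exact values of $x_n=y_n$

| $n$ | Example 1 | Example 2 |
|---|---|---|
| 1 | 1/2 | 1/2 |
| 2 | 3/8 | −1/4 |
| 3 | 1/4 | 1/2 |
| 4 | 5/24 | −3/8 |
| 399 | 1/400 | 1/2 |
| 400 | 401/160800 | −399/800 |

## Conclusion

1. Theorem 1 establishes [7, Theorem 1] as stated, including $\mu_n=1$, all contraction constants in $(0,1)$, and step sizes that tend to $\frac2{L_i}$ with unbounded variation.
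2. The proof uses one running mean and two applications of Lemma 1. It needs no estimate of consecutive differences, no asymptotic regularity and no appeal to Opial's condition.
3. The conditions on $\{\mu_n\}$ in (3) can be replaced by $\sum\alpha_n\mu_n=\infty$. By Example 2, the variation condition on $\{\alpha_n\}$ cannot be omitted.
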